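# Regularization Does Not Rescue Nonconvex Bilevel Optimization: Exponential Lower Bounds That Survive Random Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common remedy for a nonconvex lower level in decentralized stochastic bilevel optimization (DSBO) is a quadratic regularizer. A random linear perturbation is also known to restore constraint qualifications. We determine when these remedies make the problem tractable. If the regularization weight exceeds the weak convexity modulus of the lower level, polynomially many stochastic gradients suffice. Otherwise, exponentially many queries may be needed to come within constant distance of a stationary point that is no worse than the initial point. This holds with exact derivatives of all orders and after random perturbation. We also construct a random instance on which local solutions are exponentially hard to approach simultaneously for all weights up to nearly the threshold, although its lower level has no spurious local minima. In both instances, descent at the upper level cancels the perturbation digit by digit and drives the lower level back to degeneracy.

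## 1 Introduction

In DSBO, $n$ agents connected by a network solve

$$
\min_{x\in\mathbb R^{d_x},\,y\in\mathbb R^{d_y}} F(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)
\quad\text{s.t.}\quad
y\in\operatorname*{argmin}_{\tilde y}\ G(x,\tilde y):=\frac1n\sum_{i=1}^n g_i(x,\tilde y). \tag{1}
$$

We call $x$ the leader and $y$ the follower. Most of the theory assumes that $G(x,\cdot)$ is strongly convex. Ma et al. (2026) drop this assumption. Their method, SUN-DSBO, builds on the Moreau envelope penalty of Liu et al. (2024) and makes the gradient of a penalty function small at a polynomial rate. Such a guarantee does not say whether the iterates are near a solution.

Ma et al. also ask whether one could simply regularize the lower level. They observe that large weights hurt accuracy and small weights need not give convexity. To study this question, we replace $G$ in (1) by

$$
G_{\alpha,a}(x,y):=G(x,y)+\frac\alpha2\|y\|^2-\langle a,y\rangle. \tag{2}
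$$

Here $\alpha\ge0$ is the *weight*. The *tilt* $a$ moves the center of the regularizer or models noise in the data. For $C^\infty$ data, Sard's theorem shows that the constraint $\nabla_yG_{\alpha,a}=0$ has full rank for almost every $a$. Hard instances might therefore be exceptional, as they are for the simplex method (Spielman and Teng, 2004). This suggests the following question.

*Can a regularizer that is too weak to convexify, with a tuned weight and a random tilt, make nonconvex bilevel optimization solvable in polynomial time?*

### 1.1 First attempt: a nearly flat follower

Consider $G=\frac12\|y\|^2-2\sqrt{1+\|y+s(x)\|^2}$. For $\alpha<1$ and $a=0$, the minimizer points in the direction of $s(x)$, however small $s(x)\ne0$ is. Taking $s$ to be an exponentially small multiple of a rough function gives smooth data and a rough problem for the leader.

A random tilt swamps such an $s$, so this example is fragile. A robust instance must lead the leader to cancel an unknown tilt to exponential precision, and it must offer no solution along the way.

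### 1.2 Main contributions

Normalize so that $\nabla^2_{yy}G\succeq-I$. Both lower bounds concern points whose objective value is no worse than the initial one.

- **A sharp threshold.** For each fixed $\alpha\le1$, approaching a stationary point of the randomly tilted problem takes $2^{\Omega(d_x)}$ queries, even with a scalar follower (Theorem 3.4). For $\alpha>1$ the cost is polynomial (Theorem 3.7).
- **Tuning the weight does not help.** On one random instance, approaching a local solution takes $2^{\Omega(d_y)}$ queries, even if the algorithm chooses $\alpha\le1-2/d_y$ and a small modification of $F$ after its run (Theorem 3.5). Every second-order stationary point of its lower level is a global minimizer.
- **The standard surrogates are equally hard.** The bounds hold for problem (1), for its Moreau envelope reformulation, and for the second-order surrogate of Zhang et al. (2026).

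**Related works.** Polynomial rates for general nonconvex lower levels control a penalty gradient (Liu et al., 2024; Ma et al., 2026) or a hypergradient regularized around the current iterate (Zhang et al., 2026). Qin et al. (2025) use vanishing regularization for convex lower levels. Bolte et al. (2025) prove that a generic tilt makes a semi-algebraic lower level piecewise Morse.

On the negative side, Chen et al. (2024) show that small hypergradients are hard to find for zero-respecting algorithms, and Bolte et al. (2024) prove hardness of global bilevel programming. Both are worst-case results. The lower bounds for strongly convex lower levels are polynomial (Gu et al., 2026; Pan and Yang, 2026). To our knowledge, ours are the first exponential lower bounds for local bilevel solutions that survive random perturbation of the lower level.

The construction borrows three ideas:

- functions with many critical values (Whitney, 1935; Yomdin, 1983);
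- long hidden paths (Aldous, 1983; Vavasis, 1993; Carmon et al., 2020), with hardness measured by distance as in Kornowski and Shamir (2022);
- challenges computed by hashing a commitment (Fiat and Shamir, 1986).

## 2 Proposed construction

### 2.1 Preliminaries

Let

$$
\mathcal S_{\alpha,a}=\{(x,y):y\in\operatorname{argmin}G_{\alpha,a}(x,\cdot)\},\qquad
\mathcal C_{\alpha,a}=\{(x,y):\nabla_yG_{\alpha,a}(x,y)=0\}.
$$

The first is the feasible set of the regularized problem. The second is the feasible set of its Moreau envelope reformulation (Ma et al., 2026, Section 2.1). An instance includes a starting point $x^0$. Put $F^0=\min\{F(x^0,y):(x^0,y)\in\mathcal S_{\alpha,a}\}$.

**Definition 2.1.** Let $\mathcal Z$ be either feasible set. A point $z\in\mathcal Z$ is

- *$\epsilon$-stationary* if $\langle\nabla F(z),\dot z(0)\rangle\ge-\epsilon\|\dot z(0)\|$ for every $C^1$ curve in $\mathcal Z$ starting at $z$;
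- an *$\epsilon$-local solution* if it is a local minimizer on $\mathcal Z$ of $F+E$, for some $C^2$ function $E$ with $\|\nabla E(0)\|\le\epsilon$ and $\sup\|\nabla^2E\|\le\epsilon$;
- *acceptable* if $F(z)\le F^0$.

These requirements are weak, and a global minimizer satisfies all three. A feasible point is $\epsilon$-stationary if its hypergradient has norm at most $\epsilon$. The same is true if its KKT residual for the constraint $\nabla_yG_{\alpha,a}=0$ is at most $\epsilon$, with multipliers of any size.

### 2.2 A unified framework for hard instances

Fix a smoothness order $p\ge4$ and a large integer $m$. Put $\beta=m^{-20}$ and $h_j=\beta2^{-j}$. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

For real $z$, write $\lfloor z\rceil$ for a nearest integer and $d(z)=\operatorname{dist}(z,\mathbb Z+\frac12)$. Given $\mu\le1/8$, choose smooth 1-periodic functions with $|\mathrm{fr}|\le\frac12$, $0\le\mathrm{off}\le1$, and $l$-th derivatives $O(\mu^{-l})$, such that

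$$
\mathrm{fr}(z)=z-\lfloor z\rceil\ \text{ if } d(z)\ge\mu,\qquad
\mathrm{off}(z)=1\ \text{ if } d(z)\le\mu,\qquad
\mathrm{off}(z)=0\ \text{ if } d(z)\ge2\mu.
$$

Scalar functions act on vectors coordinatewise. The leader $x=(t,u,\xi)$ has three parts.

**(I) Clock.** The objective rewards increasing the scalar $t$, which switches on the other components in order.

**(II) Registers.** The registers $u=(u_j)$ act on the follower through

$$
s(x)=o+\sum_{j\le m}h_j\,\mathrm{on}_j(t)\big(u_j-\tau_j(t)\,\mathrm{fr}(u_j)\big)+\Gamma(\theta,\xi)\sum_{j>m}h_j\,\mathrm{on}_j(t)\,u_j. \tag{3}
$$

Here $o$ is a random offset, $\mathrm{on}_j$ and $\tau_j$ are switches, and $\theta$ is a shift of $t$. Register $j$ is *locked* when $\tau_j=1$. Away from half-integers, it then contributes the locally constant value $h_j\lfloor u_j\rceil$.

**(III) Tunnel.** Let $T=\lfloor2^{m/(2p)}\rfloor$ and $\xi_0=0$. Independently draw $\xi_1,\dots,\xi_T$ uniformly from $[-1/T,1/T]^m$ and the *exit* $\xi_{T+1}$ uniformly from $[-1,1]^m$. For $\xi\in\mathbb R^m$, set

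$$
\begin{aligned}
\gamma(\theta)&=\sum_{i=1}^T\chi\big(T(\theta-1)-i+1\big)(\xi_i-\xi_{i-1})+\chi(\theta-2)(\xi_{T+1}-\xi_T),\\
R(\theta)&=\frac1{16T}+m^{12}\big(1-\chi(\theta)\big),\qquad
\Gamma(\theta,\xi)=1-\chi\Big(\frac{\|\xi-\gamma(\theta)\|}{R(\theta)}-1\Big).
\end{aligned}
$$

The last registers act only where $\Gamma>0$, that is, inside a tunnel around the random path $\gamma$.

We use two instances of this framework.

**Instance FIX: a prescribed weight $\alpha\in[0,1]$.** The follower and the registers $u_1,\dots,u_{m+1}$ are scalars. Take

$$
\mu=m^{-2},\quad \mathrm{on}_j\equiv1,\quad \tau_j=\chi(t-j+1),\quad \theta=t-m-1,\quad o\sim\mathrm{Unif}[0,h_1].
$$

Let $\mathrm{sat}$ be smooth and nondecreasing, equal to the identity on $[-2,2]$ and locally constant outside $[-3,3]$. Let $W$ be smooth and convex, with $W=0$ on $[-1,1]$ and $W''$ equal to a large absolute constant outside $[-2,2]$. With $\kappa(t)=\beta(1-\chi(t+1))$ and $\Delta_j=u_{j+1}-2\tau_j\,\mathrm{fr}(u_j)$, define

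$$
\begin{aligned}
G&=W(y)+\tfrac12\kappa(t)\,\mathrm{sat}(y)^2+s(x)\,\mathrm{sat}(y)-\tfrac\alpha2y^2,\\
F&=(t-m-5)^2+\beta(u_1^2+\|\xi\|^2)+m^8\Big(\mathrm{sat}(y)^2+\sum_{j\le m}\Delta_j^2+\chi(t-m)\sum_{j\le m}\mathrm{off}(u_j)\Big).
\end{aligned}
$$

The starting point has $t=-1$, $u_1=-o/h_1$, and all other entries zero.

**Instance ALL: all weights at once.** The follower lives in an orthogonal sum $Y_0\oplus Y_1$ of two copies of $\mathbb R^m$. Write $Y_j=Y_{j\bmod2}$. The registers are $u_j\in Y_j$ for $1\le j\le m+2$. Take $\mathrm{on}_1=\mathrm{on}_2\equiv1$ and

$$
\mu=\tfrac18,\quad \mathrm{on}_{j+2}=\chi(t-3j+3),\quad \tau_j=\chi(t-3j+2),\quad \theta=t-3m,\quad o\sim\mathrm{Unif}[0,h_m]^{2m}.
$$

For $0\le j\le m$, the *key* $K_j(u)$ is the list of the $\lfloor u_i\rceil$ with $1\le i\le j$ and $i\equiv j\pmod2$. Let $\Pi_j(u)$ be the product of $1-\mathrm{off}$ over all coordinates of these registers. For each $j$ and each possible key $k$, independently draw a uniform unit vector $H_j(k)\in Y_j$.

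Put $\phi_0\equiv\pi/2$, $\phi_{m+1}\equiv0$, and $\phi_j=\frac\pi2\chi(t-3j+1)$ otherwise. The *challenge* is the smooth map

$$
b(x)=\sum_{j=0}^m\sin\phi_j\,\cos\phi_{j+1}\;\Pi_j(u)\,H_j(K_j(u)).
$$

With $\omega_j(t)=2-\tanh(t-3j)$ and $N(w)=\chi(m\|w\|-1)\,w/\|w\|$, where $N(0)=0$, define

$$
\begin{aligned}
G&=\tfrac12\|y\|^2-2\sqrt{1+\|y+s(x)\|^2},\\
F&=(t-3m-4)^2+\beta\|\xi\|^2+\beta\sum_{j\le m+2}\omega_j\|u_j\|^2\\
&\qquad+m^3\sum_{j\le m}\tau_j\|\sin\pi u_j\|^2+m^3\|N(y+s(x))-b(x)\|^2.
\end{aligned}
$$

The last three terms are the *register cost*, the *rounding cost* and the *challenge cost*. The starting point has $u_2=H_0(\varnothing)$ and all other entries zero.

**Cutoff.** Let $\mathrm{cut}(x)=1-\chi(\|x\|-m^{12})$. In both instances, we finally replace $s$ by $\mathrm{cut}\cdot s$ and $F$ by $\mathrm{cut}\cdot F+(1-\mathrm{cut})\|x\|^2$.

## 3 Theoretical analysis

### 3.1 General assumptions

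**Assumption 3.1 (Smoothness).** The derivatives of $F$ and $G$ of orders $2,\dots,p$ are bounded by $L$ everywhere. Also $\|x^0\|\le L$, and $|F|,\|\nabla F\|,\|\nabla G\|\le L$ at $(x^0,0)$.

**Assumption 3.2 (Growth and weak convexity).** We have $F(x,y)\ge\|x\|^2/L-L$ and $\nabla^2_{yy}G\succeq-I$, and each $G(x,\cdot)$ is coercive.

**Assumption 3.3 (Oracle and network).** Agents draw independent unbiased gradients with variance at most $\delta^2$. They exchange messages over a connected graph of diameter $D$.

For the lower bounds we give the algorithm more power. All agents hold the same functions, communication is free, and a query returns the exact values and all derivatives of $F$ and $G$. The algorithm may be randomized and knows $a$. We count queries over all agents and treat outputs as queries. Below, $c_p,C_p>0$ depend only on $p$, and $m$ is sufficiently large.

### 3.2 Theoretical results

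**Results for FIX.**

**Theorem 3.4.** *Fix $\alpha\in[0,1]$. Instance FIX satisfies Assumptions 3.1–3.2 with $d_x=2m+2$, $d_y=1$ and $L=m^{C_p}$, and $\mathcal S_{\alpha,a}=\mathcal C_{\alpha,a}$.*

*Fix any tilt with $|a|\le m^{-40}$ and any algorithm making at most $2^{c_pm}$ queries. With probability at least $1-7/m$, no query is within distance $1/4$ of an acceptable $m^{-13}$-stationary point.*

**Results for ALL.** Instance FIX depends on $\alpha$, and a slightly larger weight makes it easy. The next theorem rules out that remedy.

**Theorem 3.5.** *Instance ALL satisfies Assumptions 3.1–3.2 with $d_x\le2m^2$, $d_y=2m$ and $L=m^{C_p}$. For all $\alpha\ge0$, $a$ and $x$, every second-order stationary point of $G_{\alpha,a}(x,\cdot)$ is a global minimizer.*

*Fix any tilt with $\|a\|\le m^{-40}$ and any algorithm making at most $2^{c_pm}$ queries. With probability at least $1-2^{-c_pm}$, the following holds simultaneously for all $\alpha\in[0,1-1/m]$: no query is within distance $1/4$ of an acceptable $m^{-40}$-local solution on $\mathcal S_{\alpha,a}$ or on $\mathcal C_{\alpha,a}$.*

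The proofs are in Appendices C and D. They also work if acceptability is relaxed to $F\le3F^0$.

**Corollary 3.6 (Smoothed complexity).** *Let $a\sim\mathcal N(0,\sigma^2I)$. For the task in either theorem, no algorithm with $\operatorname{poly}(d_x,d_y,L,1/\epsilon,1/\sigma)$ queries succeeds with constant probability on every instance.*

*Proof.* Take $\sigma=m^{-41}$, so that $\|a\|\le m^{-40}$ with probability at least $1-2^{-m}$. By Fubini's theorem, each algorithm has success probability $o(1)$ on some fixed realization of the instance. ∎

These bounds apply to SUN-DSBO with any step sizes, penalty schedule and network. They do not contradict existing convergence rates. A point $z$ with small feasibility and KKT residuals is approximately stationary for the tilt $a=\nabla_yG_{\alpha,0}(z)$, which is chosen *after* the run. Our theorems show that this does not transfer to a tilt drawn beforehand.

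**Results above the threshold.** The following complement uses standard arguments; see Huang et al. (2025) for explicit centralized rates. It shows that the hardness is not caused by nonconvexity of $F$ alone.

**Theorem 3.7.** *Under Assumptions 3.1–3.3, let $1<\alpha\le L$, $\|a\|\le L$ and $\epsilon,\zeta\in(0,1)$. There are a polynomial $P$ in $d_x,d_y,L,1/(\alpha-1),1/\epsilon,1/\zeta$ and a first-order algorithm using $P(1+\delta^2/n)$ samples per agent and $PD$ communication rounds. With probability at least $1-\zeta$, its output is within $\epsilon$ of an acceptable point that is both $\epsilon$-stationary and an $\epsilon$-local solution.*

## 4 Conclusion

Quadratic regularization guarantees tractability only when its weight exceeds the weak convexity modulus. Below that threshold, neither tuning the weight nor randomizing the tilt allows an algorithm to approach an acceptable local solution efficiently.

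Three questions remain open. We do not know whether acceptability can be dropped. Theorem 3.5 concerns local solutions, and we do not know whether it extends to stationary points. Finally, Instance ALL uses the isotropy of the regularizer, so random anisotropic quadratic perturbations are not covered.

# Appendix

Throughout, $c,C>0$ are absolute constants that may change from line to line. To *advance the clock* means to move along a feasible curve with $\dot t=1$. In both instances, the first term of $F$ then has derivative at most $-2$ as long as $\theta\le3$.

## A Proof sketch

**Main challenges.** The tunnel is exponentially rough, so it can enter $G$ only with an exponentially small coefficient. It constrains the leader only after the tilt has been cancelled by variables that no longer influence $s$. An unknown weight adds a second difficulty. A feasible point for $(\alpha,a)$ is also feasible for $(\alpha+\lambda,a+\lambda y)$ with $\lambda>0$, where the follower has more curvature. An algorithm might exploit this to avoid degeneracy.

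**Key steps.**

1. The clock locks the registers one at a time. Each passes its rounding error to a finer register, so the locked values expand the tilt in binary.
2. In ALL, the follower must point along a challenge that is determined by the locked digits. Avoiding degeneracy would require digits whose error correlates with their own random challenge, and these are exponentially hard to find. The two blocks take turns: one carries the challenge while the other locks a register.
3. After $m$ stages, only the last registers can absorb the remaining error. The leader must stay in the tunnel, where descent continues until the hidden exit.

## B Preliminary lemmas

**Lemma B.1 (Tunnel).**

1. *The derivatives of $\Gamma$ up to order $p$ are at most $m^{C_p}2^m$.*
2. *If $\Gamma(\theta,\xi)>0$ and $0\le\theta<3$, there is a curve from $(\theta,\xi)$ along which $\Gamma$ is constant, $\dot\theta=1$, $\|\dot\xi\|\le Cm^{12}$ and $\frac{d}{d\theta}\|\xi\|^2\le Cm$. If $\Gamma>0$ and $\theta\ge3$, then $\|\xi-\xi_{T+1}\|\le1/8$.*
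3. *Suppose an algorithm makes at most $T$ queries to $\Gamma$ and all its derivatives. The probability that some query has $\|\xi-\xi_{T+1}\|\le1/2$ is at most $2T2^{-m}$.*

*Proof.* (1) Where $\|\xi-\gamma\|\le2R$, the derivatives of $(\xi-\gamma)/R$ of order $1\le l\le p$ are at most $m^{C_p}T^{2l}$. Apply the chain rule and $T^{2p}\le2^m$.

(2) Hold $(\xi-\gamma)/R$ fixed. Its norm is at most $2$ and $\|\gamma'\|\le C\sqrt m$, so $\|\dot\xi\|\le\|\gamma'\|+2|R'|\le Cm^{12}$. For $\theta<1$, we have $\gamma=0$ and $R'\le0$, so $\|\xi\|$ does not increase. For $\theta\ge1$, we have $R=1/(16T)$, so $\|\xi\|,\|\dot\xi\|\le C\sqrt m$. The last claim holds because $\gamma=\xi_{T+1}$ for $\theta\ge3$.

(3) Fix the algorithm's randomness. In a simulation, answer query $l$ truthfully if $\theta<1+l/T$, and with zeros otherwise. This answer uses only $\xi_1,\dots,\xi_l$. Hence query $l$ depends only on $\xi_1,\dots,\xi_{l-1}$.

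If query $l$ has $\theta\ge1+l/T$, then $\gamma(\theta)$ is a convex combination of two consecutive points among $\xi_l,\dots,\xi_{T+1}$. One of them has weight at least $1/2$. Given the other, the coordinates of $\gamma(\theta)$ are independent and uniform on intervals of length at least $1/T$. The answer can be wrong only if $\|\xi-\gamma(\theta)\|\le1/(8T)$, which has probability at most $4^{-m}$.

Each simulated query is independent of $\xi_{T+1}$, so it is within $1/2$ of it with probability at most $2^{-m}$. A union bound finishes the proof. ∎

**Lemma B.2 (Admissibility).** *Both instances satisfy Assumptions 3.1–3.2 with $L=m^{C_p}$. In FIX, $G_{\alpha,a}(x,\cdot)$ is convex. Every point with $F\le30m^2$ has $\|x\|\le7m^{11}$. Near such a point the cutoff is inactive, and $\Gamma=1$ if $\theta<0$.*

*Proof.* On $\|x\|\le m^{12}+1$, every building block except $\Gamma$ has polynomially bounded derivatives up to order $p$. The function $\Gamma$ occurs only with a factor $h_j\le2^{-m}$, so Lemma B.1(1) covers it. The cutoff makes these bounds global and gives $\|s\|\le1$.

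Before the cutoff, $F\ge c\beta\|x\|^2-Cm^2$. For FIX this uses $|u_{j+1}|\le|\Delta_j|+1$. The cutoff preserves this inequality, so $F>30m^2$ when $\|x\|\ge m^{12}$. The bound on $\|x\|$ then follows term by term.

In ALL, the Hessian of $\sqrt{1+\|\cdot\|^2}$ is at most $I$, so $\nabla^2_{yy}G\succeq-I$. In FIX, $\partial_y^2G_{\alpha,a}=W''+\kappa\ge0$ on $[-2,2]$, and $W''$ dominates elsewhere. Thus $\partial_y^2G\ge-\alpha\ge-1$. Both lower levels grow quadratically in $y$. ∎

## C Proof of Theorem 3.4

Convexity gives $\mathcal S_{\alpha,a}=\mathcal C_{\alpha,a}$. At $x^0$ we have $s=0$ and $\kappa=\beta$, so the follower is $y=a/\beta$. Hence $F^0\le(m+6)^2+1\le10m^2$.

Each $(a-o)/h_j$ is uniform modulo $1$. With probability at least $1-6m\mu=1-6/m$,

$$
d\big((a-o)/h_j\big)\ge3\mu\quad(1\le j\le m),\qquad a-o\notin h_m\mathbb Z. \tag{4}
$$

Assume (4), and let $z$ be feasible with $F(z)\le30m^2$. Then $|y|,|\Delta_j|\le6m^{-3}\le\mu$. Near $z$, feasibility is equivalent to

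$$
\kappa(t)y+s(x)=a. \tag{5}
$$

For $t<m+1$ we have $\Gamma=1$, and (3) becomes

$$
s=o+h_1u_1+\sum_{j\le m}h_{j+1}\Delta_j. \tag{6}
$$

We show that if $t<m+4$, the clock can be advanced with $\dot F\le-1$ and $\|\dot z\|\le Cm^{12}$.

**Case 1: $t<0$.** All $\tau_j$ vanish. Maintain (5) by taking $\dot u_1=-\kappa'y/h_1$, which is bounded by $C$. The $\Delta_j$ are unchanged, so $\dot F\le-2+C\beta|u_1|\le-1$.

**Case 2: $j-1\le t<j$, where $1\le j\le m$.** Now $\kappa=0$. Take $\dot u_{j+1}=2\tau_j'\,\mathrm{fr}(u_j)$ and fix the other variables. All later switches $\tau_i$ vanish, so every $\Delta_i$ is constant. By (6) the curve is feasible, and $\dot F\le-2$.

**Case 3: $m\le t<m+1$.** We claim that $d(u_j)\ge2\mu$ for all $j\le m$. If this holds for all $i<j$, then

$$
a=o+\sum_{i<j}h_i\lfloor u_i\rceil+h_ju_j+\sum_{i=j}^mh_{i+1}\Delta_i.
$$

The ratios $h_i/h_j$ for $i<j$ are integers. So $u_j$ is within $\mu$ of $(a-o)/h_j$ modulo $1$, and (4) completes the induction. Thus every $\mathrm{off}(u_j)$ vanishes, and advancing $t$ alone gives $\dot F\le-2$.

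**Case 4: $t\ge m+1$.** The bound on $F$ forces $\mathrm{off}(u_j)<1$, so $d(u_j)>\mu$ for $j\le m$. Therefore

$$
a-o\in h_m\mathbb Z+h_{m+1}\Gamma u_{m+1}.
$$

By (4), $\Gamma>0$. If $t<m+4$, follow the curve of Lemma B.1(2). It keeps $s$ fixed and gives $\dot F\le-2+C\beta m\le-1$.

Since $m^{-13}\cdot Cm^{12}<1$, every acceptable $m^{-13}$-stationary point has $\theta\ge3$ and $\Gamma>0$. Its $\xi$ is within $1/8$ of the exit. By Lemma B.1(3), the probability that a query comes within $1/4$ of such a point is at most $6/m+2T2^{-m}\le7/m$. ∎

## D Proof of Theorem 3.5

### D.1 Notations

Put $a'=a/(1+\alpha)$ and $w=y+s(x)$. Write $w=\rho e$ with $\rho\ge0$ and $\|e\|=1$. Define

$$
\nu(\rho)=1-\frac{2}{(1+\alpha)\sqrt{1+\rho^2}},\qquad q(\rho)=\rho\,\nu(\rho).
$$

For $\alpha<1$, the increasing function $\nu$ has a unique zero $\rho_\alpha$, and

$$
1-\alpha\le\rho_\alpha^2=\frac{(1-\alpha)(3+\alpha)}{(1+\alpha)^2}\le3.
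$$

Let $\eta\in(0,1/4)$ be a small absolute constant, chosen in Case 3 below. The constants $c,C$ do not depend on it.

For a key $k=(k_i)$ of index $j$, consider the span of the $Y_j$-components of $a$ and of $o+\sum_ih_ik_i$. Call $k$ *bad* if the projection of $H_j(k)$ onto this span has norm greater than $\eta$. This notion does not depend on $\alpha$. The span has dimension at most two. By the spherical cap bound, given $o$, keys are bad independently, each with probability at most $4\exp(-\eta^2m/4)$.

### D.2 The lower level

**Lemma D.1.** *Let $\alpha<1$. A point lies in $\mathcal C_{\alpha,a}$ if and only if*

$$
s(x)+a'=q(\rho)\,e. \tag{7}
$$

*For such a point, the following are equivalent: $\rho\ge\rho_\alpha$; the follower is second-order stationary; the point lies in $\mathcal S_{\alpha,a}$.*

*Proof.* Direct differentiation gives

$$
\nabla_yG_{\alpha,a}=(1+\alpha)(\nu w-s-a'),\qquad
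\nabla^2_{yy}G_{\alpha,a}=(1+\alpha)(\nu I+\rho\nu'ee^\top).
$$

The Hessian is positive semidefinite exactly when $\nu\ge0$. On $[\rho_\alpha,\infty)$, $q$ increases strictly from $0$ to $\infty$. So the second-order stationary set is a single point if $s+a'\ne0$. Otherwise it is a sphere on which $G_{\alpha,a}(x,\cdot)$ is constant. A global minimizer exists and belongs to this set, so all its points are global minimizers. ∎

For $\alpha\ge1$ the lower level is convex. Together with Lemma B.2, this proves the first paragraph of the theorem.

From now on, $\alpha\le1-1/m$ and $\|a\|\le m^{-40}$. At $x^0$ we have $s+a'=h_2H_0(\varnothing)+o+a'$. Hence the optimal follower has $\|e-H_0(\varnothing)\|\le Cm^{-20}$ and $\rho\ge m^{-1/2}$. This gives $F^0\le10m^2$.

Almost surely,

$$
a/(1+\alpha)+o\notin h_m\mathbb Z^{2m}\quad\text{for every }\alpha\in[0,1], \tag{8}
$$

because the excluded offsets form a countable union of segments.

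### D.3 Landscape analysis

**Lemma D.2.** *Assume (8). Let $z$ be an $m^{-40}$-local solution on $\mathcal S_{\alpha,a}$ or $\mathcal C_{\alpha,a}$, with $F(z)\le30m^2$. Then one of the following holds:*

*(a) some key $K_i(u)$ is bad, and all coordinates that define it are within $1/8$ of integers;*

*(b) $\|\xi-\xi_{T+1}\|\le1/8$.*

*Proof.* Suppose (a) fails, and let $E$ be as in Definition 2.1. Lower-level stationarity gives $\|y\|\le3$. By Lemma B.2,

$$
\|u\|\le7m^{11},\qquad \beta\|u\|\le7m^{-9},\qquad \|\nabla E(z)\|\le m^{-28}. \tag{9}
$$

The rounding cost forces every coordinate of a locked register to be within $1/8$ of an integer. So locked registers contribute $h_i\lfloor u_i\rceil$ to $s$. Their keys, and the empty key, are not bad and have $\Pi_i=1$. Also, the weights $\omega_i\in(1,3)$ decrease in $t$, so their variation never increases $F$ when the clock advances.

In Cases 1–3, $1\le j\le m$. The curves in Cases 1 and 2 keep $y$, $s(x)$ and $b(x)$ fixed. They are therefore feasible and leave the challenge cost unchanged.

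**Case 1 (opening): $3j-3\le t<3j-2$, or $j=1$ and $t<0$.** Put $\vartheta=\mathrm{on}_{j+2}/4$. We keep $u_j+\vartheta u_{j+2}$ fixed. Stationarity in $u_{j+2}$, with $u_j$ compensating, gives

$$
\beta\|\omega_{j+2}u_{j+2}-\vartheta\omega_ju_j\|\le Cm^{-28}.
$$

Hence $\beta\langle u_j,u_{j+2}\rangle\ge-Cm^{-17}$. Advance the clock with $\dot u_j=-\vartheta'u_{j+2}$. Since $0\le\vartheta'\le C$, the derivative of $F+E$ is at most

$$
-2-2\beta\omega_j\vartheta'\langle u_j,u_{j+2}\rangle+Cm^{-17}<0.
$$

This contradicts local minimality.

**Case 2 (locking): $3j-2\le t<3j-1$.** Use $u_{j+2}$ to keep $u_j-\tau_j\,\mathrm{fr}(u_j)+u_{j+2}/4$ fixed. When the clock advances, $\|\dot u_{j+2}\|\le C\sqrt m$. By (9), the register cost and $E$ together have derivative at most $1$. Local minimality therefore requires

$$
m^3\tau_j'\|\sin\pi u_j\|^2\ge1.
$$

Since $\|\sin\pi u_j\|^2\le m$, we get $\tau_j'\ge m^{-4}$. A nonnegative function with bounded second derivative satisfies $(\chi')^2\le C\chi$, so $m^3\tau_j\ge cm^{-5}$. Since $\tau_j'\le C$, some coordinate $\lambda$ of $u_j$ satisfies

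$$
|\sin\pi\lambda|\ge cm^{-2}. \tag{10}
$$

Now fix $t$ and vary $\lambda$, with $u_{j+2}$ compensating. This curve has speed and acceleration at most $C$. Along it, the register cost and $E$ have first and second derivatives of size at most $Cm^{-9}$. The only other varying term is $m^3\tau_j\sin^2\pi\lambda$. The first- and second-order necessary conditions give

$$
|\sin2\pi\lambda|\le Cm^{-4},\qquad \cos2\pi\lambda\ge-Cm^{-4}.
$$

The second inequality implies $|\cos\pi\lambda|\ge1/2$. The first then gives $|\sin\pi\lambda|\le Cm^{-4}$, contradicting (10).

**An estimate for the remaining cases.** Suppose $3j-1\le t<3j$, or $j=m$ and $t\ge3m$. Registers $1,\dots,j$ are locked, and only registers $j+1$ and $j+2$ act linearly. Put

$$
r=\frac1{h_j}\Big(a'+o+\sum_{i\le j}h_i\lfloor u_i\rceil\Big),\qquad
v=\Gamma\Big(\frac{u_{j+1}}2+\frac{u_{j+2}}4\Big),\qquad
\bar q=\frac{q(\rho)}{h_j}.
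$$

Equation (7) becomes $v=\bar qe-r$. Suppressing keys, the challenge is the unit vector $b=\cos\phi_j\,H_{j-1}+\sin\phi_j\,H_j$. The challenge cost gives $\|N(w)-b\|\le\sqrt{30/m}$. Hence $\rho>1/m$ and $\|e-b\|\le\eta$.

For $i\in\{j-1,j\}$, the $Y_i$-component of $r$ lies in the span that defines badness of $K_i(u)$. So $|\langle r,H_i\rangle|\le\eta\|r\|$. For every matrix $M$ that is scalar on each of $Y_0$ and $Y_1$, it follows that

$$
|\langle Mr,e\rangle|\le3\eta\|M\|\|r\|. \tag{11}
$$

Taking $M=I$ gives $\|v\|^2\ge(1-3\eta)(\bar q^2+\|r\|^2)$. Therefore

$$
|\bar q|\le2\|v\|,\qquad \|r\|\le2\|v\|. \tag{12}
$$

**Case 3 (turning): $3j-1\le t<3j$.** Here $\Gamma=1$. The registers $u_{j+1}$ and $u_{j+2}$ lie in complementary blocks, so $v$ determines both. Their register cost is $\beta\langle M(t)v,v\rangle$, where $M$ equals $4\omega_{j+1}$ on $Y_{j+1}$ and $16\omega_{j+2}$ on $Y_j$. On this time interval,

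$$
I\preceq M\preceq CI,\qquad M'\preceq-cI.
$$

By (9) and (12), $|q(\rho)|\le Cm^{-9}$, so $|\nu(\rho)|\le Cm^{-8}$. Since $1+\rho^2=(1+\rho_\alpha^2)/(1-\nu)^2$, we obtain $1/(2m)\le\rho^2\le4$. Thus $N(w)=e$ near $z$, and

$$
q'(\rho)=\nu+(1-\nu)\frac{\rho^2}{1+\rho^2}\ge\frac cm.
$$

We may therefore vary $(t,\bar q,e)$ and maintain (7) by setting

$$
\rho=q^{-1}(h_j\bar q),\qquad v=\bar qe-r,\qquad y=\rho e-s(x).
$$

By Lemma D.1, such a curve stays in the feasible set under consideration if the sign of $\bar q$ is unchanged.

If $\bar q\ne0$, vary $\bar q$ alone. The curve has speed at most $C$, so stationarity gives $\beta|\langle Mv,e\rangle|\le Cm^{-28}$. Since $\langle Mv,e\rangle=\bar q\langle Me,e\rangle-\langle Mr,e\rangle$, inequalities (11) and (12) yield

$$
|\bar q|\le C\eta\|v\|+1. \tag{13}
$$

This also holds when $\bar q=0$.

Now advance the clock with $\bar q$ fixed. The challenge rotates in the plane of $H_{j-1}$ and $H_j$. Apply the same rotation to $e$. Then the challenge cost is constant, $\|\dot e\|\le C$, and $\dot v=\bar q\dot e$. By (9) and (13), the derivative of $F+E$ is at most

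$$
-2+\beta\big(-c\|v\|^2+C\eta\|v\|^2+C\|v\|\big)+Cm^{-17}.
$$

Choose $\eta$ so that $C\eta\le c/2$. The bracket is then bounded above by an absolute constant, so the derivative is negative. This contradicts local minimality.

**Case 4 (tunnel): $t\ge3m$.** By (8), $r\ne0$. By (12), $v\ne0$, so $\Gamma>0$. If $\theta<3$, the curve of Lemma B.1(2) keeps $y$, $s$ and $b$ fixed. Along it, $F+E$ has derivative at most $-2+C\beta m+Cm^{-16}<0$. Hence $\theta\ge3$, and Lemma B.1(2) gives (b). ∎

### D.4 Query analysis

Let the algorithm make $Q\le T$ queries. Suppose one is within $1/4$ of an acceptable $m^{-40}$-local solution for some admissible $\alpha$, and apply Lemma D.2. In case (a), the query has the same bad key, because $1/8+1/4<1/2$. In case (b), its $\xi$ is within $1/2$ of the exit. Neither event depends on $\alpha$ or $E$.

Condition on $o$ and the tunnel. A query at $x$ can be answered from the $m+1$ vectors $H_j(K_j(u))$, and the starting point reveals one more. Each newly read key is bad with conditional probability at most $4\exp(-\eta^2m/4)$.

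For the exit, condition instead on $o$ and all the vectors $H_j(k)$, and apply Lemma B.1(3). The total probability is at most

$$
4(m+1)(Q+1)\exp(-\eta^2m/4)+2T2^{-m}.
$$

For sufficiently small $c_p$ and $Q\le2^{c_pm}$, this is at most $2^{-c_pm}$. ∎

## E Proof of Theorem 3.7

Here "polynomial" refers to the parameters in the theorem. The follower $y^*(x)$ is unique. Put $\Phi(x)=F(x,y^*(x))$. The set $\{\Phi\le F^0\}$ lies in a ball of polynomial radius $R_0\ge1$. By implicit differentiation, the derivatives of $y^*$ and $\Phi$ up to order three are bounded on the ball of radius $R_0+1$ by a polynomial $B\ge1$.

**Estimating derivatives.** The agents average minibatch gradients exactly along a spanning tree in $2D$ rounds. They locate $y^*(x)$ by gradient descent. Finite differences then estimate the derivatives of $F$ up to order two and of $G$ up to order three. The gradient and Hessian of $\Phi$ are polynomial expressions in these derivatives and in $(\nabla^2_{yy}G_{\alpha,a})^{-1}$. Hence polynomially many gradient estimates give them to any inverse-polynomial accuracy. By Chebyshev's inequality and a union bound, batches of size $\lceil\operatorname{poly}\cdot\,\delta^2/n\rceil+1$ make all estimates below accurate with probability at least $1-\zeta$.

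**Descent.** Put $r=\epsilon/(8BR_0)$ and $\tau=Br^3$. At the current $x$, form a quadratic model of $\Phi(x+h)-\Phi(x)$ with error at most $\tau$ on $\|h\|\le r$. Minimize it over this ball. Move if the predicted decrease is at least $2\tau$, and stop otherwise. Each move decreases $\Phi$ by at least $\tau$, so the method stops after polynomially many steps. At termination,

$$
\Phi(x+h)\ge\Phi(x)-3\tau\qquad(\|h\|\le r).
$$

Let $E(x')=4Br\|x'-x\|^2$. On the sphere of radius $r$ around $x$, we have $\Phi+E\ge\Phi(x)+\tau$. So $\Phi+E$ has a minimizer $x^*$ inside that sphere, and $\Phi(x^*)\le\Phi(x)\le F^0$. Moreover, $\|\nabla E(0)\|$, $\|\nabla^2E\|$ and $\|\nabla\Phi(x^*)\|=\|\nabla E(x^*)\|$ are all at most $\epsilon$.

Thus $(x^*,y^*(x^*))$ is acceptable, $\epsilon$-stationary and an $\epsilon$-local solution. Output $x$ together with an $\epsilon/2$-accurate estimate of $y^*(x)$. Its distance from that point is at most $(1+B)r+\epsilon/2\le\epsilon$. ∎
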